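\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of the Correspondence between\\
Constrained Optimal Smoothing and Bayesian Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
Bay and Grammont proved that the optimal smoothing function under a convex
constraint, in a Reproducing Kernel Hilbert Space (RKHS), is the uniform limit
of the Maximum A Posteriori (MAP) estimators of piecewise linear Gaussian
models. We give a simpler proof under the same hypotheses. Each discretized
problem amounts to minimizing the original criterion, in the original space,
over a larger convex set. These sets decrease as the grid is refined, so the
minimizers form a Cauchy sequence. The proof uses no weak topology and no
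subsequences.

\bigskip
\noindent\textbf{Keywords: smoothing; convex constraints; Reproducing Kernel
Hilbert Space; Maximum A Posteriori; nested convex sets}

\section{Introduction}

Let $H$ be an RKHS of continuous functions on $[0,1]$, with kernel $K$. For
data $(x_i,y_i)\in[0,1]\times\RR$ and a noise level $\sigma>0$, optimal
smoothing selects the function of $H$ which minimizes
\begin{equation}\label{J}
J(u):=\|u\|_H^2+L(u),\qquad
L(u):=\frac{1}{\sigma^2}\sum_{i=1}^n\bigl(u(x_i)-y_i\bigr)^2 .
\end{equation}
By the correspondence of Kimeldorf and Wahba \cite{KW}, this function is also
the posterior mean of a centered Gaussian process with covariance $K$, observed
with noise.

Suppose now that the function must lie in a closed convex set $C$, and call
$\widehat u$ the minimizer of $J$ on $H\cap C$. This problem was studied by
Micchelli and Utreras \cite{MU}. In \cite{BG}, Theorems 4.3 and 5.2, Bay and
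Grammont gave it a Bayesian meaning. They interpolate the process linearly on a
grid of $N+1$ nodes and condition on the data and on the constraint. They prove
that the posterior mode is the solution $\widehat u_N$ of a discretized
smoothing problem, and that $\widehat u_N\to\widehat u$ uniformly.

Their convergence proof follows the one given by Bay, Grammont and Maatouk
\cite{BGM} for noise-free data. It lifts $\widehat u_N$ to its kernel
interpolant $h_N\in H$, extracts a weakly convergent subsequence, checks that
the limit satisfies the constraint, and obtains convergence of the optimal
values by weak lower semicontinuity. Two further steps convert this into
convergence in discrete norms depending on $N$, and then into uniform
convergence. Later, Grammont, Bachoc and L\'opez-Lopera \cite{GBL} obtained
error bounds for H\"older kernels. These involve the distance from $h_N$ to the
constraint set, which must itself be shown to tend to zero. (The convergence
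theorem also appears in \cite{GMB}, which we have not consulted; we rely on the
account of it in \cite{GBL}.)

The purpose of this paper is to replace these steps by one observation:
\emph{$h_N$ is the exact minimizer of $J$ on a closed convex set
$D_N\subset H$, and the sets $D_N$ decrease to $H\cap C$.} It follows that
\[
\|h_M-h_N\|_H^2\le J(h_M)-J(h_N),\qquad M\ge N,
\]
and the theorem reduces to the convergence of a bounded monotone sequence of
real numbers.

The tools are not new. The discretization, the hypotheses and the lift $h_N$
come from \cite{BGM,BG}. So do the facts which make the sets $D_N$ decrease;
they serve there to show that the weak limit is feasible. The minimum norm
property of kernel interpolation is classical \cite{Aron}. The Cauchy argument
for decreasing convex sets is a textbook one (see \cite{Brezis},
Exercise~5.5), and the idea of discretizing only the constraints of a quadratic
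problem in an RKHS goes back at least to Wahba \cite{Wahba}. Our contribution
is to recognize that the scheme of \cite{BG}, which also changes the space and
the norm, is of this kind. None of these references is needed to follow the
proofs.

Section 2 fixes the setting. Sections 3 and 4 prove the convergence, and
Section 5 identifies $\widehat u_N$ with the MAP estimator.

\section{Framework of the Constrained Problem}

We keep the setting of \cite{BG} and its labels (H1) to (H5). Let
$E=C([0,1],\RR)$ carry the supremum norm, and let $H\subset E$ be an RKHS with
kernel $K$. The reproducing property $h(x)=(h,K(\cdot,x))_H$ gives
\begin{equation}\label{embed}
\forall h\in H,\qquad \|h\|_E\le c\,\|h\|_H,
\end{equation}
where $c=\sup_x K(x,x)^{1/2}$ is finite. (Finiteness is part of the setting of
\cite{BG}; it also follows from $H\subset E$ by uniform boundedness.) In
particular $J$ is continuous on $H$. Let $C$ be a closed convex subset of $E$
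with
\begin{equation}\label{H1}\tag{H1}
H\cap C\neq\emptyset .
\end{equation}
The constrained smoothing problem is
\begin{equation}\label{P}\tag{$P$}
\min_{u\in H\cap C}J(u).
\end{equation}
The existence of a solution will come out of the convergence proof. For now we
need only the following standard inequality.

\begin{prop}\label{growth}\textbf{Quadratic growth of $J$}\\
If $g$ minimizes $J$ on a convex set $D\subset H$, then
\[
\forall h\in D,\qquad \|h-g\|_H^2\le J(h)-J(g).
\]
In particular, $g$ is the only minimizer of $J$ on $D$.
\end{prop}

\begin{proof}
Let $0<t<1$. Expanding the squared norm and using the convexity of $L$,
\[
J(g)\le J\bigl((1-t)g+th\bigr)\le(1-t)J(g)+tJ(h)-t(1-t)\|h-g\|_H^2 .
\]
Subtract $J(g)$, divide by $t$ and let $t\to0$.
\end{proof}

\section{Discretization of the Constrained Problem}

For each integer $N$ from some $N_0$ on, let
$\Delta_N=\{0=t_0<\dots<t_N=1\}$ be a grid, whose mesh $\delta_N$ tends to $0$
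as $N\to\infty$. The grids are nested and contain the data points:
\begin{gather}
\Delta_N\subset\Delta_{N+1},\label{H2}\tag{H2}\\
\{x_1,\dots,x_n\}\subset\Delta_N.\label{H3}\tag{H3}
\end{gather}
Write $H_N$ for the space of continuous functions which are affine between
consecutive nodes. For $f\in E$, put $c_f=(f(t_0),\dots,f(t_N))^\top$, and let
$\pi_Nf$ be the element of $H_N$ with the same nodal values as $f$. The number
$\pi_Nf(x)$ is a convex combination of values of $f$ at points within
$\delta_N$ of $x$. Since $f$ is uniformly continuous,
\begin{equation}\label{pi}
\|\pi_Nf\|_E\le\|f\|_E,\qquad
\|\pi_Nf-f\|_E\underset{N\to\infty}{\longrightarrow}0 .
\end{equation}
The last two hypotheses are
\begin{gather}
\pi_N(C)\subset C,\label{H4}\tag{H4}\\
\Gamma_N:=\bigl(K(t_i,t_j)\bigr)_{0\le i,j\le N}\ \text{ is invertible.}
\label{H5}\tag{H5}
\end{gather}
With $C_N:=H_N\cap C$, the discretized problem of \cite{BG} is
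\begin{equation}\label{PN}\tag{$P_N$}
\min_{v\in C_N}J_N(v),\qquad J_N(v):=c_v^\top\Gamma_N^{-1}c_v+L(v).
\end{equation}
The next proposition says that $J_N$ is obtained from $J$ by minimizing over
everything except the nodal values.

\begin{prop}\label{partial}\textbf{$J_N$ as a partial minimum of $J$}\\
For every $v\in H_N$,
\[
J_N(v)=\min\{J(h):\ h\in H,\ \pi_Nh=v\},
\]
and the minimum is attained.
\end{prop}

\begin{proof}
Put $\lambda=\Gamma_N^{-1}c_v$ and $g=\sum_{j=0}^N\lambda_jK(\cdot,t_j)$. Then
$c_g=\Gamma_N\lambda=c_v$, that is, $\pi_Ng=v$. For any $h\in H$ with
$\pi_Nh=v$, and in particular for $h=g$, the reproducing property gives
$(h,g)_H=\lambda^\top c_v=c_v^\top\Gamma_N^{-1}c_v$. Hence
$\|h-g\|_H^2=\|h\|_H^2-c_v^\top\Gamma_N^{-1}c_v$. Moreover $L(h)=L(v)$ by
\eqref{H3}. Therefore
\[
J(h)=J_N(v)+\|h-g\|_H^2 .\qedhere
\]
\end{proof}

We can now move \eqref{PN} into the fixed space $H$. Define the relaxed
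constraint set
\begin{equation}\label{DN}
D_N:=\{h\in H:\ \pi_Nh\in C\}.
\end{equation}

\begin{theorem}\label{lift}
Assume \eqref{H1} to \eqref{H5}. Problem \eqref{PN} has exactly one solution
$\widehat u_N$. The functional $J$ has a minimizer $h_N$ on $D_N$, and
$\widehat u_N=\pi_Nh_N$.
\end{theorem}

\begin{proof}
The set $C_N$ is closed and convex in the finite-dimensional space $H_N$, and
it is nonempty by \eqref{H1} and \eqref{H4}. The Gram matrix $\Gamma_N$ is
positive definite by \eqref{H5}, so $J_N$ is continuous, coercive and strictly
convex. It thus has a unique minimizer $\widehat u_N$ on $C_N$.

Proposition \ref{partial} provides $h_N\in H$ with $\pi_Nh_N=\widehat u_N$ and
$J(h_N)=J_N(\widehat u_N)$. In particular $h_N\in D_N$. For any $h\in D_N$ we
have $\pi_Nh\in C_N$, and the same proposition gives
\[
J(h)\ge J_N(\pi_Nh)\ge J_N(\widehat u_N)=J(h_N).\qedhere
\]
\end{proof}

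\section{Convergence Result}

Only the constraint set still depends on $N$, and it does so monotonically.

\begin{prop}\label{nested}\textbf{Monotonicity of the relaxed constraints}\\
The sets $D_N$ are closed and convex in $H$, and
\[
D_{N+1}\subset D_N,\qquad \bigcap_N D_N=H\cap C .
\]
\end{prop}

\begin{proof}
The set $D_N$ is the preimage of $C$ under the linear map $\pi_N:H\to E$,
which is continuous by \eqref{embed} and \eqref{pi}. So it is closed and
convex. If $h\in D_{N+1}$, then $\pi_Nh=\pi_N(\pi_{N+1}h)$ by \eqref{H2}, and
this function lies in $C$ by \eqref{H4}. So $h\in D_N$.

By \eqref{H4}, $H\cap C\subset D_N$ for all $N$. Conversely, if $\pi_Nh\in C$
for all $N$, then $h\in C$, because $\pi_Nh\to h$ in $E$ and $C$ is closed.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{H1} to \eqref{H5}. Problem \eqref{P} has exactly one solution
$\widehat u$. As $N\to\infty$, $h_N\to\widehat u$ in $H$ and
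\[
\widehat u_N\longrightarrow\widehat u\quad\text{in }E .
\]
\end{theorem}

\begin{proof}
Let $m=\inf_{H\cap C}J$, which is finite by \eqref{H1}. As $h_N$ minimizes $J$
on $D_N\supset H\cap C$, we have $J(h_N)\le m$. For $M\ge N$ we have
$h_M\in D_M\subset D_N$, so Proposition \ref{growth} gives
\begin{equation}\label{cauchy}
\|h_M-h_N\|_H^2\le J(h_M)-J(h_N).
\end{equation}
The sequence $(J(h_N))$ is therefore nondecreasing. Being bounded, it
converges, and \eqref{cauchy} shows that $(h_N)$ is a Cauchy sequence in $H$.

Call its limit $\widehat u$. It belongs to each of the closed sets $D_N$, hence
to $H\cap C$, and $J(\widehat u)=\lim J(h_N)\le m$. So $\widehat u$ solves
\eqref{P}, and it is the only solution by Proposition \ref{growth}. Finally,
since $\widehat u_N=\pi_Nh_N$, \eqref{embed} and \eqref{pi} give
\begin{align*}
\|\widehat u_N-\widehat u\|_E
&\le\|\pi_N(h_N-\widehat u)\|_E+\|\pi_N\widehat u-\widehat u\|_E\\
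&\le c\,\|h_N-\widehat u\|_H+\|\pi_N\widehat u-\widehat u\|_E
\longrightarrow0 .\qedhere
\end{align*}
\end{proof}

\section{Stochastic Correspondence}

It remains to interpret $\widehat u_N$ as a Bayesian estimator. As in
\cite{BG}, this is an application of Bayes' formula.

Let $U$ be a centered Gaussian process on $[0,1]$ with covariance $K$. One
observes $Y_i=U(x_i)+\mathcal E_i$ for $1\le i\le n$, where
$\mathcal E\sim\mathcal N(0,\sigma^2I)$ is independent of $U$. Write
$Y=(Y_i)_i$ and $y=(y_i)_i$. Let $U_N$ be the random element of $H_N$ with
nodal values $U(t_0),\dots,U(t_N)$. Densities on $H_N$ are taken with respect
to Lebesgue measure in the coordinates $c_v\in\RR^{N+1}$.

Conditioning on the constraint requires
\begin{equation}\label{positive}
\mathbb P(U_N\in C\mid Y=y)>0 .
\end{equation}
The same requirement is made in \cite{BG}, in the proof of Theorem 5.2. It does
not follow from \eqref{H1} to \eqref{H5}, as $C=\{0\}$ shows, and it was not
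needed for Theorem \ref{main}.

\begin{theorem}\label{map}
Assume \eqref{H1} to \eqref{H5} and \eqref{positive}. The law of $U_N$ given
$Y=y$ and $U_N\in C$ has the density
\begin{equation}\label{post}
p_N(v)=k_N^{-1}\,\mathbf 1_{C_N}(v)\exp\Bigl(-\frac12J_N(v)\Bigr),
\qquad v\in H_N,
\end{equation}
with $0<k_N<\infty$. The MAP estimator, that is, the maximizer of $p_N$, is
unique and equals $\widehat u_N$. If \eqref{positive} holds for all large $N$,
the MAP estimators converge uniformly to the solution $\widehat u$ of
\eqref{P}.
\end{theorem}

\begin{proof}
The nodal vector of $U_N$ has law $\mathcal N(0,\Gamma_N)$, and
$Y_i=U_N(x_i)+\mathcal E_i$ by \eqref{H3}. The joint density of $(U_N,Y)$ at
$(v,y)$ is thus a constant multiple of
\[
\exp\Bigl(-\frac12c_v^\top\Gamma_N^{-1}c_v\Bigr)\exp\Bigl(-\frac12L(v)\Bigr)
=\exp\Bigl(-\frac12J_N(v)\Bigr).
\]
Conditioning on $Y=y$ normalizes this integrable function of $v$. Conditioning
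further on $U_N\in C$ restricts it to $C_N$ and normalizes it again, which
\eqref{positive} allows. This proves \eqref{post}. Maximizing $p_N$ is the same
as minimizing $J_N$ on $C_N$, so Theorems \ref{lift} and \ref{main} give the
remaining assertions.
\end{proof}

\section{Conclusion}

The MAP estimator of the piecewise linear model interpolates the minimizer of
$J$ under a relaxed constraint, and refining the grid only tightens that
constraint. The theorem of Bay and Grammont then follows from inequality
\eqref{cauchy} and the completeness of $H$. Compared with \cite{BG}, the proof
dispenses with weak compactness, weak lower semicontinuity, the reproducing
kernels of the spaces $H_N$ and the uniform embedding of these spaces in $E$.
The same inequality also gives the existence of $\widehat u$, the convergence
of $h_N$ in the norm of $H$, and the fact that the discrete optimal values
$J_N(\widehat u_N)=J(h_N)$ converge monotonically to $J(\widehat u)$ from
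below.

\end{document}
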